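# Representation and Stability Analysis of 1D PDEs with Nonlinear and Parameter-Dependent Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Partial Integral Equation (PIE) representation of a PDE rests on a bijection between the PDE domain and a space free of boundary conditions. Jagt, Chernyshenko and Peet constructed one for 2nd-order PDEs with fixed linear boundary conditions, at the price of an equality constraint on the new state. This paper treats $n$ coupled 1D PDEs of any order $N$, with up to $Nn$ nonlinear, parameter-dependent conditions on the endpoint values and finitely many weighted integrals of the state. For smooth equations with independent gradients, the PDE domain is shown to be diffeomorphic to an open subset of $\mathbb R^m\times L_2^n$, smoothly in the parameter. The map consists of fixed linear integral operators and one function of finitely many variables. The open subset can be the whole space if and only if the set of admissible boundary values is contractible for every parameter. Necessary and sufficient conditions are also obtained for smooth families without global defining equations, and for fixed closed semialgebraic conditions. The bijection yields an equivalent PIE. For linear dynamics with polynomial data, decrease of a quadratic Lyapunov functional is then shown to be equivalent to a linear operator inequality together with a finite-dimensional inequality.

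## I. INTRODUCTION

The boundary conditions of a Partial Differential Equation (PDE) often describe a physical device, which need not be linear or constant in time. Take a rod bent into a ring, with temperature governed by

$$\mathbf u_t=\mathbf u_{xx}+\lambda\mathbf u,\qquad x\in(-1,1).\tag{1}$$

Perfect contact between the two ends gives periodic boundary conditions. If the contact is imperfect, the temperature jumps by an amount that depends on the heat flux and on a parameter $p=p(t)$, such as the contact resistance:

$$\mathbf u_x(-1)=\mathbf u_x(1),\qquad \mathbf u(-1)-\mathbf u(1)=\varphi\big(p,\mathbf u_x(1)\big).\tag{2}$$

The set of functions satisfying (2), called the PDE domain, is in general not a linear space, and it moves with $p$. Radiation, friction, unilateral contact and sliding supports have the same effect.

For fixed linear boundary conditions, the PDE domain can be removed from the problem by passing to a Partial Integral Equation (PIE) [2], [3]. One writes $\mathbf u=\mathcal T\mathbf v$, with $\mathcal T$ a Partial Integral (PI) operator and $\mathbf v\in L_2^n$ the *fundamental state*, and obtains

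$$\partial_t\mathcal T\mathbf v(t)=\mathcal A\mathbf v(t).$$

This construction requires the highest spatial derivative to be invertible on the PDE domain, which excludes periodic conditions. Jagt, Chernyshenko and Peet [1, Thm. 8] lifted this requirement for 2nd-order PDEs. They mapped any domain defined by $2n$ linear conditions bijectively onto a subspace of $\mathbb R^m\times L_2^n$ cut out by $m$ equality constraints. Other recent work covers several spatial variables [4], well-posedness [5] and polynomial dynamics [6]. In all of these results the boundary conditions are linear, with fixed coefficients.

A nonlinear or time-varying term can be placed in feedback with a nominal PIE, using the boundary inputs of [3]; see [7] for such a treatment of time-varying delays. For a boundary condition, however, the feedback equation generally remains as a constraint on the fundamental state. Outside the PIE literature, domains defined by nonlinear boundary conditions have been parameterized near an equilibrium [8], and global coordinates have been found for the analogous manifolds of certain delay equations [9]. Moreover, every separable infinite-dimensional Hilbert manifold is diffeomorphic to an open subset of Hilbert space [10]. That theorem does not provide the integral structure that a PIE needs.

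Three questions therefore arise. Can the equality constraints be removed when the boundary conditions are nonlinear? When can the fundamental state range over a whole linear space? And can this be done smoothly in $p$, even though the nullspace of the highest derivative, on which the construction in [1] is based, may change dimension?

We answer these questions in Sec. III. Consider $n$ PDEs of order $N$, subject to $\rho\le Nn$ smooth equations $h(p,\Lambda\mathbf u)=0$ with independent gradients in the vector $\Lambda\mathbf u$ of endpoint values and weighted integrals. Thm. 7 shows that the PDE domain is always parameterized bijectively as

$$\mathbf u=\mathcal T_0\,g_p(\mathcal K\mathbf v)+\mathcal T_1\mathbf v,$$

with $\mathbf v$ in an open subset of $\mathbb R^{Nn-\rho}\times L_2^n$. The linear operators $\mathcal T_0,\mathcal T_1,\mathcal K$ do not depend on $h$ or $p$, and $g$ is a smooth function of finitely many variables. The open subset can be the whole space exactly when each zero set of $h(p,\cdot)$ is contractible. If one is not, the corresponding domain is not homeomorphic to any normed space. This covers every domain in [1], with no equality constraint left.

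Sec. III also treats smooth families without global equations, and fixed closed semialgebraic conditions. Our general existence proof is not constructive. We therefore give $g$ in closed form for several classes, including affine conditions of full rank and maximal monotone conditions. Sec. IV derives the PIE, Sec. V gives a stability test, and Sec. VI contains examples.

The use of Taylor's formula and auxiliary functionals follows [1]. Finite-dimensional perturbations of the identity, and stable vector bundles as obstructions, are familiar from the theory of Fredholm manifolds [11]. Our proofs also use published theorems of finite-dimensional topology, chiefly those of Stallings [12] and Meigniez [13], which are stated where needed.

## II. NOTATION

Fix an interval $[a,b]$ and integers $N,n\ge1$, and let $r:=Nn$. Write $L_2^n$ for the square-integrable $\mathbb R^n$-valued functions on $[a,b]$, and $W$ for the Sobolev space of those with $N$ derivatives in $L_2^n$. Subsets of $W$ carry the topology of $W$. Let $Z_m:=\mathbb R^m\times L_2^n$, with elements $\mathbf v=(v_0,\mathbf v_1)$. Multiplication by $\mathbf R(x)$ is denoted by $\mathrm M_{\mathbf R}$. We set

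$$J_c\mathbf u:=\big(\mathbf u(c),\dots,\partial_x^{N-1}\mathbf u(c)\big)\in\mathbb R^r,\qquad(\mathcal V\mathbf w)(x):=\int_a^x\frac{(x-\theta)^{N-1}}{(N-1)!}\mathbf w(\theta)\,d\theta .$$

Smooth means $C^\infty$. Manifolds are second countable and, unless stated otherwise, have no boundary. A vector bundle $\nu$ is *stably trivial* if $\nu\oplus\mathbb R^j$ is trivial for some $j\ge0$, where $\mathbb R^j$ denotes the trivial bundle of rank $j$.

## III. A BIJECTION BETWEEN THE PDE DOMAIN AND AN OPEN SUBSET OF $\mathbb R^m\times L_2^n$

This section contains the main result. Fix $\mathbf F\in L_2^{\ell\times n}$ with linearly independent rows, allowing $\ell=0$. Let $q:=2r+\ell$ and

$$\Lambda\mathbf u:=\Big(J_a\mathbf u,\ J_b\mathbf u,\ \int_a^b\mathbf F(x)\mathbf u(x)\,dx\Big)\in\mathbb R^q .$$

Let $P$ be a metric space of parameters. Boundary conditions are specified by a set $M\subseteq P\times\mathbb R^q$ with nonempty slices $M_p:=\{z\mid(p,z)\in M\}$. The PDE domains are

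$$X_p:=\{\mathbf u\in W\mid\Lambda\mathbf u\in M_p\},\qquad X:=\{(p,\mathbf u)\mid\mathbf u\in X_p\}.\tag{3}$$

If $P$ is a point, we call the conditions *fixed* and omit $p$. We seek a fundamental state that differs from $\partial_x^N\mathbf u$ only by a finite-dimensional correction.

**Definition 1.** A *chart* of $X$ in $Z_m$ is a family of bijections $\mathscr D_p:X_p\to Y_p\subseteq Z_m$ with the following properties.

1. The map $(p,\mathbf u)\mapsto(p,\mathscr D_p(\mathbf u))$ is a homeomorphism of $X$ onto an open subset of $P\times Z_m$.
2. For some bounded linear maps $\mathcal C:W\to\mathbb R^i$ and $\mathcal B:\mathbb R^j\to Z_m$, and some function $f$,
$$\mathscr D_p(\mathbf u)=(0,\partial_x^N\mathbf u)+\mathcal Bf(p,\mathcal C\mathbf u).$$

The chart is *global* if $Y_p=Z_m$ for all $p$. When $P$ is a manifold and $M$ a submanifold, the chart is *smooth* if the homeomorphism is a diffeomorphism.

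We characterize the existence of charts in three steps.

1. Subsec. III-A splits $W$ and $Z_m$ into finite-dimensional parts and a common complement.
2. Subsec. III-B shows that a chart exists exactly when, for some $k$, the sets $M_p\times\mathbb R^k$ can be mapped jointly onto open subsets of a Euclidean space.
3. Subsec. III-C determines when this is possible.

Subsec. III-D then gives closed formulas.

### A. Linear Coordinates on the Sobolev Space

The map $\Lambda$ is surjective. Indeed, Hermite interpolation realizes any endpoint values. Since the rows of $\mathbf F$ are independent, adding a test function then realizes any values of the integrals.

By Taylor's formula, $\mathcal V$ maps $L_2^n$ isomorphically onto $\ker J_a$, with inverse $\partial_x^N$. Hence $\Lambda\mathcal V$ has range $\{0\}\times\mathbb R^{q-r}$, and

$$\mathcal E_0:=(\ker\Lambda\mathcal V)^\perp\subset L_2^n$$

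has dimension $q-r$. It is spanned by the $\mathbb R^n$-valued polynomials of degree below $N$ and the transposed rows of $\theta\mapsto\int_\theta^b(x-\theta)^{N-1}\mathbf F(x)\,dx$.

Fix $m,k\ge0$ and let $d:=q-r+m$. Choose a subspace $\mathcal E\supseteq\mathcal E_0$ of dimension $q-r+k$, with an orthonormal basis $\{\mathbf e_i\}$ whose first $q-r$ elements span $\mathcal E_0$. Let $\Pi$ be the orthogonal projection onto $\mathcal E^\perp$, and define

$$\bar\Lambda\mathbf u:=\Big(\Lambda\mathbf u,\ \big(\langle\mathbf e_i,\partial_x^N\mathbf u\rangle\big)_{i>q-r}\Big)\in\mathbb R^{q+k},$$

$$\mathcal K\mathbf v:=\Big(v_0,\ \big(\langle\mathbf e_i,\mathbf v_1\rangle\big)_{i\geq 1}\Big)\in\mathbb R^{d+k},\qquad\mathcal T_1\mathbf v:=\mathcal V\Pi\mathbf v_1 .$$

**Lemma 2.** The map $\bar\Lambda$ restricts to an isomorphism from $W_{\mathcal E}:=\{\mathbf u\in W\mid\partial_x^N\mathbf u\in\mathcal E\}$ onto $\mathbb R^{q+k}$. Let $\mathcal T_0$ be its inverse. Then

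$$\begin{aligned}\mathbb R^{q+k}\times\mathcal E^\perp&\to W,&(\xi,\mathbf w)&\mapsto\mathcal T_0\xi+\mathcal V\mathbf w,\\ \mathbb R^{d+k}\times\mathcal E^\perp&\to Z_m,&(\zeta,\mathbf w)&\mapsto\mathcal K^*\zeta+(0,\mathbf w)\end{aligned}\tag{4}$$

are bounded isomorphisms, with inverses $\mathbf u\mapsto(\bar\Lambda\mathbf u,\Pi\partial_x^N\mathbf u)$ and $\mathbf v\mapsto(\mathcal K\mathbf v,\Pi\mathbf v_1)$.

*Proof.* The space $W_{\mathcal E}$ has dimension $r+\dim\mathcal E=q+k$. Suppose $\mathbf u\in W_{\mathcal E}$ and $\bar\Lambda\mathbf u=0$. Since $J_a\mathbf u=0$, we have $\mathbf u=\mathcal V\mathbf w$ with $\mathbf w\in\mathcal E$. The equation $\Lambda\mathbf u=0$ gives $\mathbf w\perp\mathcal E_0$, and the last $k$ equations give $\mathbf w\perp\mathbf e_i$ for $i>q-r$. So $\mathbf w=0$, which proves the first claim.

For $\mathbf w\in\mathcal E^\perp$ we have $\bar\Lambda\mathcal V\mathbf w=0$ and $\Pi\partial_x^N\mathcal V\mathbf w=\mathbf w$. Also $\Pi\partial_x^N\mathcal T_0=0$. The proposed inverse of the first map is therefore a left inverse. For any $\mathbf u\in W$, the function $\mathbf u-\mathcal V\Pi\partial_x^N\mathbf u$ lies in $W_{\mathcal E}$ and has the same image under $\bar\Lambda$ as $\mathbf u$. It thus equals $\mathcal T_0\bar\Lambda\mathbf u$, so we have a right inverse as well. The second map is the orthogonal decomposition $Z_m=(\mathbb R^m\times\mathcal E)\oplus\mathcal E^\perp$. ∎

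By Lem. 2, the domain $X_p$ is $M_p\times\mathbb R^k\times\mathcal E^\perp$ in the coordinates (4). The integer $k$ may be taken as large as we like, and the existence proofs below depend on this freedom.

### B. Reduction to Finite Dimensions

The finite-dimensional counterpart of a chart is the following.

**Definition 3.** A *flattening of order $k$* is a family of bijections $\Phi_p:M_p\times\mathbb R^k\to\Omega_p\subseteq\mathbb R^{d+k}$ such that $(p,\xi)\mapsto(p,\Phi_p(\xi))$ is a homeomorphism of $M\times\mathbb R^k$ onto an open subset of $P\times\mathbb R^{d+k}$. Global and smooth flattenings are defined as for charts. We write $g_p:=\Phi_p^{-1}$.

**Proposition 4.** A chart of $X$ in $Z_m$ exists if and only if a flattening of some order exists. The equivalence also holds if both are required to be global, smooth, linear for each $p$, or any combination of these. A flattening gives the chart

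$$\mathscr D_p(\mathbf u)=\mathcal K^*\Phi_p(\bar\Lambda\mathbf u)+(0,\Pi\partial_x^N\mathbf u),\qquad Y_p=\{\mathbf v\in Z_m\mid\mathcal K\mathbf v\in\Omega_p\},\tag{5}$$

whose inverse is

$$\mathscr T_p(\mathbf v)=\mathcal T_0\,g_p(\mathcal K\mathbf v)+\mathcal T_1\mathbf v.\tag{6}$$

*Proof.* In the coordinates (4), the maps (5) and (6) are $\Phi_p\times\mathrm{id}$ and $g_p\times\mathrm{id}$. This gives the first property in Defn. 1, and transfers the additional properties. Since $(I-\Pi)\partial_x^N\mathbf u=\partial_x^N\mathcal T_0\bar\Lambda\mathbf u$, the difference $\mathscr D_p(\mathbf u)-(0,\partial_x^N\mathbf u)$ lies in $\mathbb R^m\times\mathcal E$ and depends only on $(p,\bar\Lambda\mathbf u)$. This is the second property.

Conversely, let $\mathscr D_p$ be a chart. Choose a finite-dimensional $\mathcal E$ that contains $\mathcal E_0$, the space $(\ker\mathcal C\mathcal V)^\perp$, and the $L_2^n$-components of the range of $\mathcal B$. This fixes $k$. For $\xi\in M_p\times\mathbb R^k$ and $\mathbf w\in\mathcal E^\perp$ we have $\mathcal C\mathcal V\mathbf w=0$, so

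$$\mathscr D_p(\mathcal T_0\xi+\mathcal V\mathbf w)=\mathscr D_p(\mathcal T_0\xi)+(0,\mathbf w),\qquad\mathscr D_p(\mathcal T_0\xi)\in\mathbb R^m\times\mathcal E .$$

Thus $\mathscr D_p=\Phi_p\times\mathrm{id}$ in the coordinates (4), with $\Phi_p(\xi):=\mathcal K\mathscr D_p(\mathcal T_0\xi)$. Restricting to $\mathbf w=0$ shows that $\Phi_p$ is a flattening with the same additional properties. ∎

By Prop. 4, the boundary conditions enter the representation only through $g_p$ and its domain. It remains to decide when such a function exists.

### C. Necessary and Sufficient Conditions for a Bijection

We begin with smooth boundary conditions.

**Definition 5.** Let $P$ be a smooth manifold and $0\le\rho\le r$. The set $M$ is *regular of codimension $\rho$* if it is an embedded smooth submanifold of $P\times\mathbb R^q$ of codimension $\rho$, and the projection $M\to P$ is a submersion. We then let $\tau$ and $\nu$ be the vector bundles over $M$ whose fibres at $(p,z)$ are $T_zM_p$ and its orthogonal complement in $\mathbb R^q$.

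We say that $M$ is *given by regular equations* if $M=h^{-1}(0)$ for a smooth $h:P\times\mathbb R^q\to\mathbb R^\rho$ such that $\partial_zh$ has rank $\rho$ on $M$.

A set given by regular equations is regular, and the rows of $\partial_zh$ trivialize $\nu$. For any regular $M$, comparing dimensions in Defn. 3 forces $d=q-\rho$, that is, $m=r-\rho$. We will use two published theorems.

- **(F1)** (Stallings [12].) A product of two contractible smooth manifolds of positive dimension, with total dimension $D\ge5$, is diffeomorphic to $\mathbb R^D$.
- **(F2)** (Meigniez [13, Cor. 31].) A surjective smooth submersion whose fibres are all diffeomorphic to $\mathbb R^D$ is a locally trivial smooth fibre bundle.

To pass from local to global triviality, we use the classical rescaling of a diffeomorphism to its linear part.

**Lemma 6.** A smooth fibre bundle over $P$ with fibre $\mathbb R^D$ and trivial vertical tangent bundle is smoothly trivial.

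*Proof.* Take a locally finite open cover $U_1,U_2,\dots$ of $P$ with smooth trivializations $\phi^i$. Thus, for $p\in U_i$, the map $\phi_p^i$ sends the fibre over $p$ onto $\mathbb R^D$. Let $V_i:=U_1\cup\dots\cup U_i$ and $V_0:=\emptyset$. The sets $V_i\setminus U_i$ and $V_i\setminus V_{i-1}$ are disjoint and closed in $V_i$. Choose a smooth $\chi_i:V_i\to[0,1]$ equal to $1$ near the first and $0$ near the second.

We first construct a section. Given a smooth section $\sigma$ over $V_{i-1}$, redefine it on $U_i$ as

$$(\phi_p^i)^{-1}\big(\chi_i(p)\,\phi_p^i(\sigma(p))\big),$$

read as $(\phi^i_p)^{-1}(0)$ where $\chi_i=0$. This is a smooth section over $V_i$. Near any point only finitely many steps change the section, so induction gives a smooth section $\sigma$ over $P$.

Fix a frame of the vertical tangent bundle along $\sigma$. Call a trivialization *normalized* if it sends $\sigma(p)$ to $0$ and its derivative sends the frame to the standard basis. After composing with affine maps that depend smoothly on $p$, every $\phi^i$ is normalized.

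Suppose $\psi$ is a normalized trivialization over $V_{i-1}$. For $p\in U_i\cap V_{i-1}$, the diffeomorphism $f_p:=\psi_p\circ(\phi_p^i)^{-1}$ satisfies $f_p(0)=0$ and $f_p'(0)=I$. The function

$$f_p^{\,s}(\zeta):=\int_0^1f_p'(ts\zeta)\,\zeta\,dt,\qquad s\in[0,1],$$

is jointly smooth in $(p,s,\zeta)$. It equals $f_p(s\zeta)/s$ for $s>0$ and $\zeta$ for $s=0$. Each $f_p^{\,s}$ is therefore a diffeomorphism that fixes $0$ with derivative $I$.

Redefine $\psi_p$ on $U_i$ as $f_p^{\chi_i(p)}\circ\phi_p^i$, read as $\phi_p^i$ where $\chi_i=0$. The result is smooth over $V_i$ and is a normalized diffeomorphism on each fibre. By the inverse function theorem, it is a trivialization. Induction and local finiteness finish the proof. ∎

We can now state the main theorem.

**Theorem 7.** Let $M$ be regular of codimension $\rho\le r$, and let $m:=r-\rho$.

1. $X$ has a smooth chart in $Z_m$ if and only if $\nu$ is stably trivial.
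2. $X$ has a smooth global chart in $Z_m$ if and only if $\nu$ is stably trivial and every $M_p$ is contractible.
3. If $M_p$ is not contractible, then $X_p$ is not homeomorphic to any convex subset of a normed space.

In particular, if $M$ is given by regular equations, a smooth chart always exists, and a smooth global chart exists if and only if every $M_p$ is contractible. These charts can then be taken of the form (5), (6), for any $\mathcal E$ with $k\ge\max\{\rho,4\}$.

*Proof.* *Necessity.* By Lem. 2, $M_p$ is homeomorphic to a retract of $X_p$. Convex sets are contractible, and so are retracts of contractible spaces. This proves statement 3 and the necessity of contractibility in statement 2.

If a smooth chart exists, Prop. 4 gives a smooth flattening of some order $k$. Its derivative along $M\times\{0\}$ trivializes $\tau\oplus\mathbb R^k$. Hence

$$\nu\oplus\mathbb R^{d+k}\cong\nu\oplus\tau\oplus\mathbb R^k\cong\mathbb R^{q+k},\tag{7}$$

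and $\nu$ is stably trivial.

*Sufficiency in statement 1.* Choose $k\ge\max\{\rho,4\}$ such that $\nu\oplus\mathbb R^{k-\rho}$ is trivial. For regular equations, any $k\ge\max\{\rho,4\}$ will do. The fibres of this bundle are the normal spaces of $M_p\times\{0\}$ in $\mathbb R^q\times\mathbb R^{k-\rho}=\mathbb R^{d+k}$. Let the columns of $R(p,z)\in\mathbb R^{(d+k)\times k}$ form a smooth frame, and define

$$\Psi:M\times\mathbb R^k\to P\times\mathbb R^{d+k},\qquad\Psi(p,z,y):=\big(p,\ (z,0)+R(p,z)y\big).$$

The restriction of $\Psi$ to $y=0$ is an embedding. The derivative of $\Psi$ is invertible there, because $M\to P$ is a submersion and the columns of $R$ span a complement of $T_zM_p\times\{0\}$. By the tubular neighbourhood theorem, there is a smooth $\varepsilon:M\to(0,\infty)$ such that $\Psi$ maps $\{|y|<\varepsilon(p,z)\}$ diffeomorphically onto an open set. Therefore

$$\Phi_p(z,y):=(z,0)+\varepsilon(p,z)\,R(p,z)\,\frac{y}{\sqrt{1+|y|^2}}$$

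is a smooth flattening, and Prop. 4 applies.

*Sufficiency in statement 2.* Keep the same $k$, and suppose every $M_p$ is contractible. Since $d=q-\rho\ge r\ge1$ and $k\ge4$, each $M_p\times\mathbb R^k$ is diffeomorphic to $\mathbb R^{d+k}$ by (F1). By (F2), the surjective submersion $M\times\mathbb R^k\to P$ is a smooth fibre bundle. Its vertical tangent bundle is the pullback of

$$\tau\oplus\mathbb R^k\cong\tau\oplus\nu\oplus\mathbb R^{k-\rho}\cong\mathbb R^{d+k},$$

and so is trivial. Lem. 6 gives a diffeomorphism $M\times\mathbb R^k\to P\times\mathbb R^{d+k}$ over $P$. This is a smooth global flattening, and Prop. 4 applies again. ∎

By Thm. 7, a family given by regular equations has a smooth global chart as soon as each of its members has one. Neither compactness of $P$ nor any uniform bound on $h$ is needed, and the nullspace of $\partial_x^N$ plays no role.

The next theorem concerns conditions built from polynomial equations and inequalities. It shows that $g$ can be chosen algebraic in the regular case, and it settles the closed nonsmooth case. A *Nash* map is a smooth map with semialgebraic graph. We call $M$ a *homology $d$-manifold* if, for every $z\in M$, the integral homology groups $H_*(M,M\setminus\{z\})$ are those of $(\mathbb R^d,\mathbb R^d\setminus\{0\})$.

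**Theorem 8.** Let the boundary conditions be fixed, with $M\subseteq\mathbb R^q$ semialgebraic.

1. If $M$ is regular and contractible, then $X$ has a global chart (5), (6) in which $\Phi$ and $g$ are Nash maps.
2. If $M$ is closed, then $X$ has a global chart in $Z_m$ if and only if $M$ is a contractible homology $d$-manifold, where $d=q-r+m$.

*Proof.* Both statements follow from Prop. 4 and known characterizations of Euclidean space. The details are in the Appendix. ∎

In statement 1, Nash cannot be improved to rational. For $N=2$ and $n=1$, the conditions $\mathbf u(a)=0$ and $\mathbf u(b)^3+\mathbf u_x(b)^3=1$ define a regular, contractible set. A rational $g$, restricted to a suitable line, would give a nonconstant rational map into a smooth cubic curve, which is impossible.

### D. Charts in Closed Form

For many boundary conditions a flattening can be written down directly.

**Definition 9.** The set $M$ has *graph form* if $M=h^{-1}(0)$ for a continuous $h:P\times\mathbb R^q\to\mathbb R^\rho$ with $\rho\le r$, and there is a continuous $R:P\to\mathbb R^{q\times\rho}$ such that

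$$h\big(p,z+R(p)y\big)=h(p,z)+y\qquad\text{for all }p,z,y.\tag{8}$$

**Proposition 10.** If $M$ has graph form, then $X$ has a global chart in $Z_{r-\rho}$ with each $\mathscr D_p$ linear. Taking $k=\rho$, its inverse is

$$\mathscr T_p(\mathbf v)=\mathcal T_0\begin{bmatrix}\mathcal K\mathbf v\\0\end{bmatrix}+\mathcal T_1\mathbf v+\mathcal T_0\begin{bmatrix}-R(p)\\I_\rho\end{bmatrix}h(p,\mathcal K\mathbf v).$$

*Proof.* Here $d+k=q$. By (8), the continuous maps

$$\Phi_p(z,y):=z+R(p)y,\qquad g_p(\zeta):=\big(\zeta-R(p)h(p,\zeta),\ h(p,\zeta)\big)$$

are mutually inverse between $M_p\times\mathbb R^\rho$ and $\mathbb R^q$. Apply Prop. 4. ∎

In particular, $g$ is polynomial whenever $h$ and $R$ are. The following lemma lists cases to which Prop. 10 applies.

**Lemma 11.** Let $\rho\le r$, and let $C_1\in\mathbb R^{\rho\times q}$ and $C_2$ be matrices whose rows are jointly independent. Each of the following conditions on $z=\Lambda\mathbf u$ has graph form.

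1. $E(p)z=c(p)$, with $E,c$ continuous and $E(p)\in\mathbb R^{\rho\times q}$ of full row rank.
2. $C_1z=\varphi(p,C_2z)$, with $\varphi$ continuous.
3. $C_2z\in\beta(C_1z)$, with $\beta$ a maximal monotone relation on $\mathbb R^\rho$.
4. Any fixed condition for which some operator $\mathscr L=\sum_{j=0}^N\mathbf A_j(x)\partial_x^j$ is a homeomorphism from $X$ onto $L_2^n$, where the $\mathbf A_j$ are continuous and $\mathbf A_N$ is invertible on $[a,b]$.

*Proof.* In case 1, take $h=Ez-c$ and $R=E^T(EE^T)^{-1}$. In case 2, take $h=C_1z-\varphi(p,C_2z)$, and $R$ with $C_1R=I$ and $C_2R=0$.

In case 3, Minty's theorem [14] states that $(I+\beta)^{-1}$ is a nonexpansive function defined on all of $\mathbb R^\rho$. Take $h=C_1z-(I+\beta)^{-1}(C_1z+C_2z)$, and $R$ with $C_1R=I$ and $C_2R=-I$.

In case 4, let the $r$ columns of $\mathbf U$ be a basis of $\ker\mathscr L$ in $W$. Put $R:=\Lambda\mathbf U$ and $\mathbf u^z:=\mathcal T_0(z,0)$. The solutions in $W$ of $\mathscr L\mathbf u=\mathscr L\mathbf u^z$ are the functions $\mathbf u^z-\mathbf Uy$. Exactly one lies in $X$, and it depends continuously on $z$. So there is exactly one $y=:h(z)$ with $z-Ry\in M$, and $h$ is continuous. Uniqueness gives both (8) and $M=h^{-1}(0)$. ∎

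Case 1 contains every domain in [1]: choose for $\mathbf F$ a basis of the weights used there, and delete redundant equations. Case 3 contains unilateral contact and dry friction.

Thm. 7 also applies to conditions without graph form. For $N=2$ and $n=1$, impose $\mathbf u(a)=0$ and $\mathbf u(b)=(\mathbf u_x(b)-\mathbf u(b)^2)^2$. These equations are regular, and the second defines the contractible curve $s\mapsto(s^2,s+s^4)$. Under graph form, the quotient by the range of $R$ and the free coordinate $\mathbf u_x(a)$ would give a linear functional that maps this curve bijectively onto $\mathbb R$. But $c_1s^2+c_2(s+s^4)$ is never bijective.

**Example 12.** The conditions (2), with $\varphi$ continuous, fall under case 2. A short global chart in $L_2[-1,1]$ is

$$(\mathscr D_p\mathbf u)(x)=\mathbf u_{xx}(x)+\frac12\int_{-1}^1\mathbf u(\theta)\,d\theta-\frac{3x}2\big(\mathbf u(-1)-\mathbf u(1)\big),$$

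$$\mathscr T_p(\mathbf v)(x)=\int_{-1}^1\Big(\frac13+\frac{|x-\theta|}2-\frac{(x-\theta)^2}4\Big)\mathbf v(\theta)\,d\theta+\frac{x^3-3x}4\,\varphi(p,\kappa),$$

where $\kappa:=\frac12\int_{-1}^1\theta\,\mathbf v(\theta)\,d\theta$.

To verify this, let $\bar v$ be the mean of $\mathbf v$. The integral term has mean $\bar v$, second derivative $\mathbf v-\bar v$, equal values at $\pm1$, and slope $\kappa$ at $\pm1$. The cubic has mean zero, slope zero at $\pm1$, and values $\mp\frac12$ at $\pm1$. Hence $\mathscr T_p(\mathbf v)\in X_p$ and $\mathscr D_p\mathscr T_p(\mathbf v)=\mathbf v$. Conversely, if $\mathbf u\in X_p$ and $\mathbf v=\mathscr D_p\mathbf u$, then $\mathbf u$ has mean $\bar v$, and integration by parts gives $\mathbf u_x(1)=\kappa$. With (2), these determine $\mathbf u_{xx}$ and then $\mathbf u$, so $\mathscr D_p$ is injective on $X_p$.

## IV. A PIE REPRESENTATION OF PDES WITH NONLINEAR BOUNDARY CONDITIONS

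We now use a chart to rewrite a PDE in terms of its fundamental state. We first check that the linear operators in (6) belong to the class used in the PIE literature.

### A. PI Operators

We recall the following definition from [1], [3].

**Definition 13.** A *PI operator* between spaces of the form $\mathbb R^i\times L_2^j$ is a map

$$\begin{bmatrix}v_0\\\mathbf v_1\end{bmatrix}\mapsto\begin{bmatrix}Cv_0+\int_a^b\mathbf Q_1(\theta)\mathbf v_1(\theta)d\theta\\ \mathbf Q_2(x)v_0+\mathbf R_0(x)\mathbf v_1(x)+\int_a^x\mathbf R_1(x,\theta)\mathbf v_1(\theta)d\theta+\int_a^b\mathbf R_2(x,\theta)\mathbf v_1(\theta)d\theta\end{bmatrix},$$

where $C$ is a matrix and the other parameters are matrix polynomials.

PI operators are closed under sums, compositions and adjoints [3]. If $\mathbf F$ is polynomial, then $\mathcal E_0$ consists of polynomials, and we choose $\mathcal E$ to consist of polynomials too. Then $W_{\mathcal E}$ does as well. It follows that $\mathcal K$, $\partial_x^j\mathcal T_0$ and $\partial_x^j\mathcal T_1$ are PI operators for $0\le j\le N$.

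Statement 3 of Thm. 7 shows that contractibility is needed however a global chart is defined. For compact linear families, the condition on $\nu$ likewise cannot be avoided by using other PI operators.

**Proposition 14.** Let $P$ be compact, and let $M$ be regular of codimension $r$, with each $M_p$ a linear subspace. Suppose there are PI operators $\mathcal U_p$ that map $L_2^n$ bijectively onto $X_p$ and are norm continuous in $p$ as operators into $W$. Then $\nu$ is stably trivial.

*Proof.* After removal of a multiplier, $\mathcal U_p^{-1}$ is a compact perturbation of $\partial_x^N$, and can be approximated by a chart. The details are in the Appendix. ∎

### B. From the PDE to a PIE

For a continuous signal $p:[0,T)\to P$, with $T\le\infty$, consider the PDE

$$\mathbf u_t=f\big(t,x,\mathbf u,\partial_x\mathbf u,\dots,\partial_x^N\mathbf u\big),\qquad\mathbf u(t)\in X_{p(t)}.\tag{9}$$

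Given a chart (5), (6), let $\mathscr R_j(t,\mathbf v):=(\partial_x^j\mathcal T_0)\,g_{p(t)}(\mathcal K\mathbf v)+(\partial_x^j\mathcal T_1)\mathbf v$. The associated PIE is

$$\partial_t\big[\mathscr R_0(t,\mathbf v(t))\big]=f\big(t,x,\mathscr R_0(t,\mathbf v(t)),\dots,\mathscr R_N(t,\mathbf v(t))\big),\qquad\mathbf v(t)\in Y_{p(t)}.\tag{10}$$

**Definition 15.** A *solution of the PDE* is a function $\mathbf u\in C([0,T);W)\cap C^1([0,T);L_2^n)$ satisfying (9). A *solution of the PIE* is a function $\mathbf v\in C([0,T);Z_m)$ satisfying (10), with $t\mapsto\mathscr R_0(t,\mathbf v(t))$ in $C^1([0,T);L_2^n)$.

**Theorem 16.** Suppose $X$ has a chart (5), (6). Then $\mathbf v(t)=\mathscr D_{p(t)}(\mathbf u(t))$ and $\mathbf u(t)=\mathscr T_{p(t)}(\mathbf v(t))$ define mutually inverse bijections between the solutions of (9) and those of (10).

*Proof.* By Prop. 4, these maps are mutually inverse bijections between continuous curves with $\mathbf u(t)\in X_{p(t)}$ and continuous curves with $\mathbf v(t)\in Y_{p(t)}$. The vector $g_{p(t)}(\mathcal K\mathbf v(t))$ does not depend on $x$. Differentiating (6) therefore gives $\partial_x^j\mathbf u(t)=\mathscr R_j(t,\mathbf v(t))$ for $0\le j\le N$. For corresponding curves, the two equations and the two differentiability requirements thus coincide. ∎

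By Thms. 7 and 16, every PDE (9) whose boundary conditions are given by regular equations is equivalent to a PIE on an open set. For fixed conditions, the next corollary shows that a global chart exists whenever there is a globally asymptotically stable equilibrium. The argument is the usual topological obstruction to global stability; see [15].

**Corollary 17.** Let the boundary conditions be fixed and regular. Suppose (9) has a continuous solution map $\Sigma:[0,\infty)\times X\to X$. Suppose also that, for some $\mathbf u^*\in X$, we have $\Lambda\Sigma(t,\mathbf u)\to\Lambda\mathbf u^*$ as $t\to\infty$, uniformly on compact subsets of $X$. Then $M$ is contractible, and $X$ has a smooth global chart.

*Proof.* Let $\gamma$ be a continuous map into $M$ from a sphere of any dimension $j\ge0$. Then $\Lambda\Sigma(t,\mathcal T_0(\gamma(\cdot),0))$ is a homotopy in $M$ that starts at $\gamma$. For large $t$ it takes values in a coordinate ball around $\Lambda\mathbf u^*$. So $M$ is path connected and its homotopy groups vanish. By Whitehead's theorem, the manifold $M$ is contractible. Every vector bundle over $M$ is then trivial, and Thm. 7 applies. ∎

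## V. STABILITY ANALYSIS IN THE PIE REPRESENTATION

In this section the boundary conditions remain nonlinear, but the dynamics are linear:

$$\mathbf u_t=\mathscr A\mathbf u:=\sum_{j=0}^N\mathbf A_j(x)\partial_x^j\mathbf u,\qquad\mathbf u(t)\in X_{p(t)}.\tag{11}$$

We assume that $\mathbf F$ and the $\mathbf A_j$ are polynomial, and that $X$ has a chart (5), (6) with polynomial $\mathcal E$. Since equilibria need not be isolated, we use the stability notion of [1], made uniform in the parameter signal.

**Definition 18.** Let $\mathcal S$ be a PI operator on $L_2^n$. The PDE (11) is *exponentially stable relative to $\mathcal S$ with rate $\alpha>0$* if there is a constant $C$ such that, for every continuous signal $p$ and every solution $\mathbf u$,

$$\|(I-\mathcal S)\mathbf u(t)\|_{L_2}\le Ce^{-\alpha t}\|(I-\mathcal S)\mathbf u(0)\|_{L_2}.$$

The derivative of a quadratic functional of $\mathbf u$ is not quadratic in $\mathbf v$, but it is quadratic in the pair $(g_p(\mathcal K\mathbf v),\mathbf v_1)$. To use this, let the columns of $B\in\mathbb R^{(q+k)\times s}$ be a basis of the span of $\bigcup_pM_p\times\mathbb R^k$. Define PI operators on $\mathbb R^s\times L_2^n$ by

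$$\hat{\mathcal T}(\eta,\mathbf w):=\mathcal T_0B\eta+\mathcal V\Pi\mathbf w,\qquad\tilde{\mathcal T}:=(I-\mathcal S)\hat{\mathcal T},\qquad\tilde{\mathcal A}:=(I-\mathcal S)\mathscr A\hat{\mathcal T}.$$

The next result splits the Lyapunov inequality, without conservatism, into a Linear PI Inequality (LPI) and a finite-dimensional inequality. The proof uses a generalized Schur complement, as in [16].

**Proposition 19.** Let $\alpha,\epsilon>0$, and let $\mathcal P=\mathcal P^*\succeq\epsilon^2I$ be a PI operator on $L_2^n$. The following are equivalent.

1. $\langle(I-\mathcal S)\mathbf u,\ \mathcal P(I-\mathcal S)(\mathscr A+\alpha)\mathbf u\rangle_{L_2}\le0$ for all $p\in P$ and $\mathbf u\in X_p$.
2. There is a symmetric matrix $\Theta$ such that
$$\tilde{\mathcal A}^*\mathcal P\tilde{\mathcal T}+\tilde{\mathcal T}^*\mathcal P\tilde{\mathcal A}+2\alpha\tilde{\mathcal T}^*\mathcal P\tilde{\mathcal T}\preceq\begin{bmatrix}B^T\Theta B&0\\0&0\end{bmatrix},\tag{12}$$
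$$g_p(\zeta)^T\,\Theta\,g_p(\zeta)\le0\qquad\text{for all }p\in P,\ \zeta\in\Omega_p.\tag{13}$$

If they hold, then (11) is exponentially stable relative to $\mathcal S$ with rate $\alpha$.

*Proof.* Write the quadratic form of the left side of (12) as

$$Q(\eta,\mathbf w)=\eta^TQ_0\eta+2\langle\mathcal Q_1\eta,\mathbf w\rangle-\langle\mathbf w,\mathcal N\mathbf w\rangle,$$

with $Q_0$ and $\mathcal N$ self-adjoint. It equals twice the expression in statement 1 at $\mathbf u=\hat{\mathcal T}(\eta,\mathbf w)$. Call $\eta$ *admissible* if $B\eta=g_p(\zeta)$ for some $p$ and $\zeta\in\Omega_p$. By Lem. 2, statement 1 says that $Q(\eta,\mathbf w)\le0$ for all admissible $\eta$ and all $\mathbf w\in L_2^n$. This follows from (12) and (13).

Conversely, assume statement 1. Replacing $\mathbf w$ by $t\mathbf w$, with $t\in\mathbb R$, shows that $\mathcal N\succeq0$ and that, for admissible $\eta$,

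$$\langle\mathcal Q_1\eta,\mathbf w\rangle^2\le|\eta^TQ_0\eta|\,\|\mathcal N^{1/2}\mathbf w\|^2 .$$

Let $H$ be the closure of the range of $\mathcal N^{1/2}$. By the Riesz theorem, $\mathcal Q_1\eta=\mathcal N^{1/2}\mathbf y$ for some $\mathbf y\in H$. The admissible vectors contain a basis of $\mathbb R^s$, so $\mathcal Q_1=\mathcal N^{1/2}\mathcal G$ for a linear map $\mathcal G:\mathbb R^s\to H$. Then

$$Q(\eta,\mathbf w)=\eta^T(Q_0+\mathcal G^*\mathcal G)\eta-\|\mathcal N^{1/2}\mathbf w-\mathcal G\eta\|^2 .$$

Since $B$ has full column rank, we can choose a symmetric $\Theta$ with $B^T\Theta B=Q_0+\mathcal G^*\mathcal G$. This gives (12). The last norm has infimum zero over $\mathbf w$. Hence $\eta^TB^T\Theta B\eta=\sup_{\mathbf w}Q(\eta,\mathbf w)\le0$ for admissible $\eta$, which is (13).

Finally, statement 1 gives $\dot V\le-2\alpha V$ along solutions, where $V:=\langle(I-\mathcal S)\mathbf u,\mathcal P(I-\mathcal S)\mathbf u\rangle$. Stability follows with $C=\|\mathcal P\|^{1/2}/\epsilon$. ∎

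For fixed $\alpha$, conditions (12) and (13) are linear in $(\mathcal P,\Theta)$. For a global chart with polynomial $g$, condition (13) is a polynomial inequality with $\zeta$ unconstrained, which can be enforced by sums of squares. For the domains of [1], statement 1 is the inequality certified by [1, Prop. 17], so no certificate found there is lost. We do not claim that every stable PDE has a quadratic Lyapunov functional of this type.

## VI. EXAMPLES

The first example has a stability certificate that can be checked by hand. The other two exhibit the two obstructions in Thm. 7.

### A. Reaction-Diffusion Equation with a Rectifying Junction

Consider (1), (2) with $\varphi(p,\kappa)=p\max\{\kappa,0\}$ and $P=[0,\bar p]$, where $\bar p>0$. Contact is perfect in one direction and has a time-varying resistance in the other. Let $\mathcal S\mathbf u$ be the mean of $\mathbf u$, and let $\omega\in(\pi/2,\pi)$ solve

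$$2\sin\omega+\bar p\,\omega\cos\omega=0 .$$

We show that, for $\lambda<\omega^2$, the conditions of Prop. 19 hold with $\mathcal P=I$ and $\alpha=\omega^2-\lambda$, and that this rate is optimal.

Let $\mathbf u\in X_p$, $\mathbf y:=(I-\mathcal S)\mathbf u$ and $\delta:=\mathbf u(-1)-\mathbf u(1)$. By (2), $\mathcal S\mathbf u_{xx}=0$ and $\delta\,\mathbf u_x(1)\ge\delta^2/\bar p$. Integration by parts gives

$$\langle\mathbf y,(I-\mathcal S)(\mathscr A+\alpha)\mathbf u\rangle\le\omega^2\|\mathbf y\|^2-\|\mathbf y_x\|^2-\delta^2/\bar p .\tag{14}$$

Split $\mathbf y$ into even and odd parts $\mathbf y^e$ and $\mathbf y^o$. The even part has mean zero and equal endpoint values, so $\|\mathbf y^e_x\|^2\ge\pi^2\|\mathbf y^e\|^2$ by Wirtinger's inequality. For the odd part, $\delta=-2\mathbf y^o(1)$ and $-\omega\cot\omega=2/\bar p$. Integration by parts then yields

$$\|\mathbf y^o_x\|^2+\delta^2/\bar p-\omega^2\|\mathbf y^o\|^2=2\int_0^1\big(\mathbf y_x^o-\omega\cot(\omega x)\,\mathbf y^o\big)^2dx\ge0 .$$

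The right side of (14) is therefore nonpositive. For $p\equiv\bar p$, the function $\mathbf u=-e^{-\alpha t}\sin(\omega x)$ is a solution with mean zero, so no larger rate is possible. As $\bar p\to0$, the rate tends to $\pi^2-\lambda$, its value for the periodic example in [1].

### B. A String with an End Sliding on a Circle

Let $N=n=2$ and $[a,b]=[0,1]$. A planar string pinned at one end, whose other end slides without friction on the unit circle, satisfies

$$\mathbf u(0)=0,\qquad|\mathbf u(1)|^2=1,\qquad\det\begin{bmatrix}\mathbf u(1)&\mathbf u_x(1)\end{bmatrix}=0 .$$

These equations are regular. A flattening of order $0$ is

$$\Phi(\Lambda\mathbf u)=\big(\mathbf u_x(0),\ e^{\mathbf u(1)^T\mathbf u_x(1)}\,\mathbf u(1)\big),\qquad\Omega=\mathbb R^2\times(\mathbb R^2\setminus\{0\}).$$

The fundamental state thus ranges over $L_2^2$ with a closed subspace of codimension two removed. Since $M$ has the homotopy type of a circle, Thm. 7 excludes a global chart. By Cor. 17, no PDE on this domain has a globally attracting equilibrium in the sense stated there.

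### C. The Circle of Robin Conditions

Let $N=2$ and $n=1$, and impose

$$\mathbf u(0)=0,\qquad\cos(p)\,\mathbf u(1)+\sin(p)\,\mathbf u_x(1)=0 .$$

At $\tan p=-1$, the function $\mathbf u(x)=x$ enters the domain. The inverse of $\partial_x^2$ has a pole there, and the state space of [1] changes. On $P=\mathbb R/2\pi\mathbb Z$, however, case 1 of Lem. 11 applies with $R=E^T$. Prop. 10 gives PI bijections $\mathscr T_p:L_2\to X_p$ that are trigonometric polynomials of degree at most two in $p$.

The domains themselves have period $\pi$. On $P=\mathbb R/\pi\mathbb Z$, the set $M$ is still regular, but the normal vector $(\cos p,\sin p)$ changes sign around the circle. So $\nu$ is not orientable, and hence not stably trivial. By Prop. 14, no norm continuous family of PI bijections $L_2\to X_p$ has period $\pi$.

## VII. CONCLUSION

This paper extended the bijection of [1] to 1D PDEs of any order with nonlinear and parameter-dependent boundary conditions. For at most $Nn$ regular equations, all equality constraints on the fundamental state can be removed. That state can range over all of $\mathbb R^m\times L_2^n$ exactly when the sets of admissible boundary values are contractible. For general regular families, stable triviality of the normal bundle is the only further requirement. The resulting PIE has a single finite-dimensional nonlinearity due to the boundary conditions, which can be separated from the operator inequality in a quadratic stability test without conservatism. An efficient method for computing global charts outside graph form remains to be found.

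## APPENDIX: REMAINING PROOFS

### A. Semialgebraic Boundary Conditions

We use the following known results. Nash manifolds are understood to be smooth semialgebraic submanifolds of a Euclidean space.

- **(F3)** (Shiota [17].) A noncompact Nash manifold is Nash diffeomorphic to the interior of a compact Nash manifold with boundary. Two diffeomorphic compact Nash manifolds with boundary have Nash diffeomorphic interiors.
- **(F4)** (Smale; see [18, §9].) A compact contractible smooth manifold of dimension at least $6$ with simply connected boundary is diffeomorphic to a closed ball.
- **(F5)** (Łojasiewicz [19].) A closed semialgebraic set is homeomorphic to a locally finite polyhedron.
- **(F6)** (Cannon and Edwards [20], [21, Prologue, §1.2].) If a connected polyhedron is a homology $d$-manifold with $d\ge1$, then its product with $\mathbb R^4$ is a topological manifold.
- **(F7)** (Luft and Siebenmann [22], [23].) The product of $\mathbb R$ with a contractible topological manifold of dimension at least $5$ is homeomorphic to a Euclidean space.

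*Proof of Thm. 8.* For statement 1, let $D:=d+5\ge6$. By (F3), the Nash manifold $M\times\mathbb R^5$ is Nash diffeomorphic to the interior of a compact Nash manifold $L$ with boundary. By (F1), this interior is diffeomorphic to $\mathbb R^D$. So $L$ is contractible. Since $\mathbb R^D$ has one end, $\partial L$ is connected.

Let $C_1\cong\partial L\times(0,1)$ be a collar in the interior of $L$. Under the identification with $\mathbb R^D$, it contains the exterior of a large ball, which in turn contains a thinner collar $C_2\cong\partial L\times(0,\varepsilon)$. The inclusion $C_2\subset C_1$ induces an isomorphism of fundamental groups, and it factors through the simply connected exterior of the ball. Hence $\partial L$ is simply connected.

By (F4), $L$ is diffeomorphic to a closed ball. By (F3), $M\times\mathbb R^5$ is Nash diffeomorphic to the open unit ball, and hence to $\mathbb R^D$. This is a global Nash flattening, and Prop. 4 applies.

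For statement 2, suppose first that a global chart exists. By Prop. 4, $M\times\mathbb R^k$ is homeomorphic to $\mathbb R^{d+k}$ for some $k$. So $M$ is contractible. The Künneth formula gives

$$H_j\big(M,M\setminus\{z\}\big)\cong H_{j+k}\big(M\times\mathbb R^k,\ (M\times\mathbb R^k)\setminus\{(z,0)\}\big),$$

so $M$ is a homology $d$-manifold.

Conversely, let $M$ be a contractible homology $d$-manifold, and note that $d\ge r\ge1$. By (F5) and (F6), $M\times\mathbb R^4$ is a contractible topological manifold of dimension at least $5$. By (F7), $M\times\mathbb R^5$ is homeomorphic to $\mathbb R^{d+5}$. This is a global flattening, and Prop. 4 applies. ∎

### B. Continuous Families of PI Bijections

The following argument is a direct form of the index bundle argument for families of Fredholm operators.

*Proof of Prop. 14.* The integral terms of a PI operator always have a derivative in $L_2^n$. Therefore, if every function in the range of a PI operator has a derivative in $L_2^n$, its multiplier term vanishes. Its derivative is then again a PI operator, by the Leibniz rule. Applying this $N$ times gives

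$$\partial_x^N\mathcal U_p=\mathrm M_{\mathbf R_p}+\text{a compact operator},$$

with $\mathbf R_p$ polynomial in $x$.

The operator $\partial_x^N:X_p\to L_2^n$ is Fredholm, so $\mathrm M_{\mathbf R_p}$ is Fredholm. This forces $\mathbf R_p(x)$ to be invertible on $[a,b]$. Otherwise, unit vectors concentrating at a singular point would converge weakly to zero while their images tend to zero in norm. The norm of a multiplier equals its distance from the compact operators, so $p\mapsto\mathrm M_{\mathbf R_p}$ is norm continuous.

Thus $\mathcal H_p:=\mathcal U_p\mathrm M_{\mathbf R_p}^{-1}$ is a continuous family of isomorphisms $L_2^n\to X_p$, and $\partial_x^N\mathcal H_p-I$ is compact. Taking adjoints with respect to the inner products of $L_2^n$ and $W$, define

$$\mathcal G_p:=(\partial_x^N\mathcal H_p-I)(\mathcal H_p^*\mathcal H_p)^{-1}\mathcal H_p^*:W\to L_2^n .$$

This is a continuous family of compact operators, and $(\partial_x^N-\mathcal G_p)\mathcal H_p=I$. Since $P$ is compact, there are finite-rank orthogonal projections $\Pi'$ and $\Pi''$, independent of $p$, such that

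$$\|\mathcal G_p-\Pi'\mathcal G_p\Pi''\|\,\|\mathcal H_p\|\le\tfrac12\qquad\text{for all }p .$$

By a Neumann series, $\mathscr D_p:=\partial_x^N-\Pi'\mathcal G_p\Pi''$ is an isomorphism $X_p\to L_2^n$ whose inverse is continuous in $p$. It is therefore a linear global chart. Prop. 4 gives linear isomorphisms $M_p\times\mathbb R^k\to\mathbb R^{d+k}$ that are continuous in $p$. Since $T_zM_p=M_p$, they trivialize $\tau\oplus\mathbb R^k$. By (7), $\nu$ is stably trivial. ∎
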